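\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Loc}{\operatorname{Locate}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1.} \underline{\textit{#2}:}\par}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Hessian-Independent Source Seeking\\ by Steering Alone for Unimodal Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton-based source seeking aims at a convergence rate that does not depend on the unknown map. Todorovski and Krsti\'c achieved this for maps quadratic in the distance by tuning the forward velocity, and left the case of steering open. We consider a vehicle with constant speed $V$ and turning rate at most $\Omega$, in any dimension $n\ge2$. The map is any upper semicontinuous, semistrictly quasiconcave function with a unique maximizer. Assuming exact kinematics and exact readings, we construct one hybrid steering law that brings the vehicle within $\varepsilon\le V/(2\Omega)$ of a source at unknown distance $R$ in time $O(R/V+\Omega^{-1}\ln(V/(\Omega\varepsilon)))$. The constant depends on $n$ only. For $R\ge V/\Omega$, no deterministic law improves this order in the worst case, even on smooth maps whose Hessian is known to within one percent. For $n\ge3$ the decision times of the law can accumulate. We remove the accumulation for strongly concave maps when bounds on the distance and the condition number are known, and the time bound remains independent of the condition number.
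\end{abstract}

\section{Introduction}

We show that a vehicle which can neither slow down nor turn sharply can locate the source of a unimodal map within a time that is independent of the map. The time has the optimal order in the initial distance and in the accuracy.

\textit{Background:}
Extremum seeking (ES) has been used to drive a nonholonomic vehicle to a source through the forward velocity \cite{zhang} and through the steering, both in the plane \cite{cochran,scheinker} and in space \cite{cochran3d}. These are gradient schemes, so their speed depends on the Hessian of the map. Newton-based ES \cite{ghaffari,labar} removes this dependence by estimating the Hessian. Todorovski and Krsti\'c \cite{TK} carried the idea over to the unicycle. For the planar map
\begin{equation}\label{eq:quad}
F(x)=F^*-\tfrac12H|x-x^*|^2
\end{equation}
they prove semiglobal practical stability, and the local rate of their averaged system is free of $H$. Their vehicle reverses at high frequency. In their conclusion they single out a steering-based version as seemingly the most desirable, and report that a direct Newton modification of \cite{scheinker} does not converge.

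Later work includes Newton-based ES with bounded update rates \cite{karimi}, derivative estimation with a servo-mounted sensor \cite{servo}, and semiglobal practical seekers that tune the torque \cite{wang} or both velocities \cite{yang}. The scan-and-move method of \cite{scan} stops the vehicle and uses known bounds on the derivatives of the map. For constant speed and bounded turning rate, the closest results are the sliding-mode laws of Matveev et al.\ \cite{matveev2,matveev3}. They reach a neighborhood of the source under conditions that link the tuning to the field. Hybrid seekers built on line searches appear in \cite{mayhew}. We know of no earlier steering law with a bound on the convergence time that is uniform over concave maps.

\textit{Contribution:}
We obtain by steering the property for which a Newton scheme is sought, and we obtain it for the whole transient of the actual system. Theorem~\ref{thm:main} gives one law for all unimodal maps with a unique maximizer, in any dimension. No smoothness, symmetry, bound on the conditioning, or bound on the distance is needed. After a time of order $R/V+1/\Omega$, the vehicle stays within a fixed multiple of its turning radius from the source. Its miss distance and its estimation error then decay exponentially, at a rate proportional to $\Omega$. Theorem~\ref{thm:lower} gives a matching lower bound for deterministic laws, already on arbitrarily small smooth perturbations of \eqref{eq:quad}. Thus, arbitrary ill-conditioning costs only a constant factor.

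The law is a hybrid search that compares readings and integrates its own inputs. It has no Hessian estimator. Theorem~\ref{thm:main} assumes exact kinematics and readings, its constants are large, and for $n\ge3$ its decision times can accumulate. Noise is treated for planar concave maps in Proposition~\ref{prop:planar}. Versions without accumulation, under additional prior knowledge, are given in Proposition~\ref{prop:finite}.

The main new tool is Proposition~\ref{prop:thread}. In one forward flight with bounded curvature, the vehicle reaches the level of an unknown ridge, however thin the ridge is. Around it we use known ideas. Comparing values to shrink an interval goes back to \cite{kiefer}, and a square is shrunk by line searches in Nesterov's method, see \cite{square}. Cutting a convex set at the worst of several test points is due to Nemirovski and Yudin \cite{NY}; see \cite{comparison} for recent comparison-based methods. Setting aside the directions in which that set has become thin is borrowed from \cite{lobel,argue}. The lower bound is a resisting-oracle argument in the manner of \cite{NY}, with nested smooth perturbations, which are also used in \cite{dorn}.

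\textit{Organization:}
Section~\ref{sec:prelim} collects geometric facts and Section~\ref{sec:problem} states the problem. Section~\ref{sec:planar} treats a simple planar case. The general design and its analysis are in Section~\ref{sec:main}, and the lower bound is in Section~\ref{sec:lower}. Section~\ref{sec:finite} deals with finite switching and delay. The propositions are proved in the Appendix.

\textit{Notation:}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\|\cdot\|$ for the spectral norm, and $B(a,r)$ for a closed ball. The positive constants $C,c,C_1,C_2$ depend on the dimension only, and $C$ may change from line to line. Bounds on second derivatives of paths hold almost everywhere.

\section{Preliminaries: Unimodal Maps and Bounded-Curvature Paths}
\label{sec:prelim}

\begin{definition}\label{def:uni}
A function $G:\R^m\to\R$ is \emph{unimodal} if it is upper semicontinuous and, for all $p,q\in\R^m$, $\gamma\in\R$ and $\mu\in(0,1]$,
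\begin{equation}\label{eq:uni}
G(p)\ge\gamma,\ G(q)>\gamma\ \Rightarrow\ G((1-\mu)p+\mu q)>\gamma .
\end{equation}
\end{definition}

These are the upper semicontinuous, semistrictly quasiconcave functions. By \eqref{eq:uni} the sets $\{G>\gamma\}$ are convex, and hence so are the sets $\{G\ge\gamma\}$. Concave functions are unimodal. Unimodality is preserved by an affine substitution in the argument, and by a continuous strictly increasing transformation of the values.

For a nonempty closed convex set $S$, define
\begin{equation}\label{eq:confine}
G^S(x)=\begin{cases}\arctan G(x),&x\in S,\\ -2-\dist(x,S),&x\notin S.\end{cases}
\end{equation}
This function orders the points of $S$ as $G$ does, and ranks all other points below them.

\begin{lemma}\label{lem:confine}
If $G$ is unimodal, then so is $G^S$.
\end{lemma}
\begin{proof}
For $\gamma\ge-2$, the weak and strict superlevel sets of $G^S$ are those of $\arctan G$ intersected with $S$. For $\gamma<-2$, they are those of the concave function $-2-\dist(\cdot,S)$. Closedness of $\{G^S\ge\gamma\}$ and \eqref{eq:uni} follow in both cases.
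\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Any two points $p,q\in\R^n$, $n\ge2$, with prescribed headings are joined by a path of curvature at most $1$ whose length is between $2\pi$ and $|p-q|+12$.
\end{lemma}
\begin{proof}
Turn to the final heading along a unit circle. This takes length at most $\pi$ and ends at a point $p'$ with $|p'-p|\le2$. Then fly a full unit circle in a plane parallel to this heading and to $q-p'$. When the heading points along $q-p'$, interrupt the circle by a straight segment of length $|q-p'|$. The total length is at most $|p-q|+2+3\pi$.
\end{proof}

We also use John's theorem \cite{john}.

\begin{lemma}\label{lem:john}
Let $K\subset\R^d$ be compact and convex with nonempty interior, and let $E$ be the ellipsoid of largest volume in $K$. Then $K$ is contained in the dilation of $E$ by the factor $d$ about its center.
\end{lemma}

\section{Steering-Based Source Seeking Problem}
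\label{sec:problem}

The vehicle has position $x\in\R^n$, $n\ge2$, and unit heading $e$. It obeys
\begin{subequations}\label{eq:vehicle}
\begin{align}
\dot x&=Ve,\\
\dot e&=u,\qquad u\perp e,\quad |u|\le\Omega,\\
y&=F(x),
\end{align}
\end{subequations}
where $V,\Omega>0$ are fixed and $u$ is measurable. The turning radius is $\rho=V/\Omega$. For $n=2$ this is the unicycle of \cite{TK} with constant forward velocity. For $n=3$ the inputs are the pitch and yaw rates.

\begin{assumption}[Unimodal field]\label{ass:field}
The map $F:\R^n\to\R$ is unimodal and has a unique maximizer $x^*$, called the source.
\end{assumption}

This covers every concave or positive log-concave map with a unique maximizer. It also covers every continuous strictly decreasing function of the distance to $x^*$, measured in any unknown norm.

We use the initial body frame, so that $x(0)=0$, and we write $R=|x^*|$ and $F^*=F(x^*)$. Only $y$ is measured. The controller obtains $(x,e)$ in this frame by integrating \eqref{eq:vehicle} with its own input. In particular, it can evaluate \eqref{eq:confine} along its path.

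A \emph{steering law} assigns to each map an admissible input and an estimate $\hat x(t)$ of the source. It is deterministic and causal: if a second map agrees with $F$ on $x([0,t])$, then it produces the same path on $[0,t]$ and the same $\hat x(t)$. A \emph{decision} is an instant at which the controller uses past readings to plan the next piece of the path. The \emph{peak} of a piece is the largest reading on it.

Since the vehicle cannot stop, $x(t)$ cannot converge. The goal is that the vehicle remain near the source and pass ever closer to it, and that $\hat x(t)\to x^*$, with bounds that involve $F$ only through $R$.

In all constructions and proofs we rescale length and time so that $V=\Omega=\rho=1$.

\section{Planar Source Seeking}
\label{sec:planar}

One difficulty with a Hessian estimator is that a steered vehicle tends to circle. Along any circle the map \eqref{eq:quad} has no second harmonic, and the readings do not separate $H$ from $F^*$ and the distance. In the plane, a simple search avoids the Hessian altogether.

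Suppose that $x^*$ lies in a known square $Q_0$ of side $D$ centered at the origin. In round $j\ge1$, fly the two vertical and the two horizontal chords that trisect $Q_{j-1}$, joined by transfers. In each parallel pair, select the chord with the lower peak (either one in case of a tie) and discard the open outer strip next to it. This leaves a square $Q_j$ of side $(2/3)^jD$.

\begin{proposition}\label{prop:planar}
Let $n=2$, let Assumption~\ref{ass:field} hold, and let $x^*\in Q_0$. Then round $j$ ends by time $32D/V+48j/\Omega$, and $x^*\in Q_j$. If $F$ is concave and the readings have errors of size at most $\varepsilon_y$, then at the end of round $j$ either $x^*\in Q_j$, or the vehicle has visited a point where $F\ge F^*-4\varepsilon_y$.
\end{proposition}

This works because a chord separates the square, so it cannot miss a ridge that crosses it. In space a curve separates nothing, and a path planned in advance can miss a thin ridge. Moreover, once the uncertainty is much smaller than $\rho$, the vehicle crosses the uncertain region almost in a straight line and needs time of order $1/\Omega$ to return. The next section overcomes both obstacles.

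\section{Map-Independent Source Seeking}
\label{sec:main}

\subsection{Design}

The design has three layers: a scan, a localization routine that uses scans, and a schedule of calls to that routine. All ties and free choices are resolved by fixed rules.

\textit{1) The scan.}
Consider a forward coordinate $s$ and $k$ lateral coordinates. A \emph{scan} is a causal rule that generates a curve $\xi:[0,1]\to\R^k$ from the readings $G(s,\xi(s))$. The curve has a Lipschitz derivative, and $\xi=\xi'=0$ at both ends. A \emph{line} is an affine function $\ell:[0,1]\to\R^k$. For $\nu\ge0$, we say that $\ell$ is \emph{$\nu$-above} a level $\gamma$ if
\[
G(s,\ell(s)+v)>\gamma\quad\text{for all } s\in[0,1],\ |v|_\infty\le\nu .
\]

\begin{proposition}[Reaching a ridge in one flight]\label{prop:thread}
For every $k\ge0$ there is an integer $A_k\ge1$ such that, for each $\nu\in[0,1]$, there is a scan $\T_{k,\nu}$ with the following properties for every unimodal $G:\R^{1+k}\to\R$.
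\begin{enumerate}
\item $|\xi''|_\infty\le A_k$, and hence $|\xi|_\infty,|\xi'|_\infty\le A_k$.
\item No line with values in $[-1,1]^k$ is $\nu$-above the peak of the scan.
\item The readings are used only to compare peaks. The scan is open loop if $k\le1$, and it makes finitely many decisions if $\nu>0$.
\end{enumerate}
\end{proposition}

For $\nu=0$, the scan attains a value at least as high as the minimum of $G$ on any segment that runs through the corridor from end to end. The reason is as follows. While the vehicle stays below such a segment, comparisons of its readings reveal where the segment lies. The lateral uncertainty $w$ can be divided by four over a forward distance of order $\sqrt w$, with bounded lateral acceleration. These distances are summable, as in Fuller's problem \cite{fuller}, so the vehicle would meet the segment before the corridor ends.

\textit{2) The routine $\Loc(G;a,r,\varepsilon)$.}
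Let $G$ be unimodal with a unique maximizer $x^\circ\in B(a,r)$, and let $0<\varepsilon\le r/2$. We describe the routine for $a=0$; the general case is a translation. Set
\begin{gather}
A=\sqrt n\max_{k<n}A_k,\qquad \beta=\frac1{8n^2},\qquad \eta=\frac\beta{24},\\
L=\frac{\eta\varepsilon}{4n},\qquad w=\frac{\min\{L,L^2\}}{A}.\label{eq:Lw}
\end{gather}
The routine stores orthonormal \emph{frozen} directions $g_1,\dots,g_k$, numbers $c_1,\dots,c_k$, and a compact convex set $K$ in the subspace $W=\{g_1,\dots,g_k\}^\perp$. With $\pr$ the orthogonal projection onto $W$, it maintains
\begin{equation}\label{eq:inv}
\pr x^\circ\in K,\qquad |g_m^\top x^\circ-c_m|\le w/2\quad(1\le m\le k).
\end{equation}
Initially $k=0$ and $K=B(0,r)$. The routine repeatedly performs the first applicable action below.

\emph{Stop.} If $\diam K\le\varepsilon/2$, return a point of $K+\sum_mc_mg_m$.

\emph{Freeze.} If $K$ has width at most $w$ in a unit direction of $W$, call that direction $g_{k+1}$. Let $c_{k+1}$ be the midpoint of the interval $g_{k+1}^\top K$. Increase $k$ by one and project $K$ onto the new $W$.

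\emph{Cut.} Let $E$ be the ellipsoid of Lemma~\ref{lem:john} for $K\subset W$, let $z_0$ be its center, and let $g_0$ be a unit vector along its longest axis. Let $\langle\cdot,\cdot\rangle_E$ and $|\cdot|_E$ be the inner product and norm on $W$ in which $E$ is a ball of radius one. In this norm, choose an $\eta$-net $\{z_i\}_{i\ge1}$ of the sphere $|z-z_0|_E=1/2$ with at most $(1+1/\eta)^n$ points. Put
\[
S=\{x:\ |g_m^\top x-c_m|\le w,\ 1\le m\le k\}.
\]
For each $i$, make a transfer to the start of the \emph{pass}
\begin{equation}\label{eq:pass}
X_i(s)=z_i+L\big(s-\tfrac12\big)g_0+\sum_{m=1}^k\big(c_m+w\xi_m(s)\big)g_m
\end{equation}
and fly it at unit speed. Here $\xi$ is generated by $\T_{k,0}$ from the readings $G^S(X_i(s))$. If pass $j$ has the \emph{lowest} peak, replace $K$ by
\begin{equation}\label{eq:cut}
K\cap\{z:\ \langle z-z_0,z_j-z_0\rangle_E\le3/8\}.
\end{equation}

\textit{3) The schedule.}
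In the \emph{outward phase}, set $\hat x=0$ and call
\begin{equation}\label{eq:out}
\Loc\big(F^{B(0,r)};0,r,r/8\big),\qquad r=8,16,32,\dots,
\end{equation}
until the returned point has norm at most $3r/4$. Denote that point by $a_0$ and put $r_0=r/8$. In the \emph{inward phase}, for $j=0,1,\dots$, set
\begin{subequations}\label{eq:in}
\begin{align}
r_{j+1}&=\min\{r_j/2,\ r_j^2\},\\
a_{j+1}&=\Loc(F;a_j,r_j,r_{j+1}),
\end{align}
\end{subequations}
and keep $\hat x=a_j$ while this call runs.

\subsection{Analysis}

\begin{theorem}[Map-independent source seeking]\label{thm:main}
For each $n\ge2$ there are $C,c>0$ with the following property. For all $V,\Omega>0$ and every map that satisfies Assumption~\ref{ass:field}, the law \eqref{eq:out}, \eqref{eq:in} generates an admissible trajectory of \eqref{eq:vehicle} on $[0,\infty)$. With
\[
T=C\,(R+\rho)/V,
\]
this trajectory satisfies, for all $t\ge T$,
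\begin{subequations}\label{eq:main}
\begin{align}
|x(t)-x^*|&\le C\rho,\label{eq:maina}\\
|\hat x(t)-x^*|&\le\rho\exp(-c\,\Omega(t-T)),\label{eq:mainb}\\
\min_{t\le s\le t+C/\Omega}|x(s)-x^*|&\le\rho\exp(-c\,\Omega(t-T)).\label{eq:mainc}
\end{align}
\end{subequations}
The trajectory is unchanged if $F$ is replaced by $\phi\circ F$ with $\phi$ continuous and strictly increasing. For $n=2$, consecutive decisions are at least $2\pi/\Omega$ apart.
\end{theorem}

\begin{proof}
Steps 1--3 concern one call of $\Loc$, translated so that $a=0$. Steps 4 and 5 concern the schedule.

\step{1}{The passes are admissible}
If $\dim W=1$ and the routine does not stop, then $K$ has width greater than $\varepsilon/2>w$. So the last direction is never frozen, and $k\le n-1$. At a cut, $K$ has width greater than $w$ in every direction of $W$, and diameter greater than $\varepsilon/2$. Lemma~\ref{lem:john} shows that
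\begin{equation}\label{eq:axes}
\begin{gathered}
\text{every semi-axis of $E$ is at least } w/(2n),\\
\text{and the longest is at least } \varepsilon/(4n).
\end{gathered}
\end{equation}
In particular, $|Lg_0|_E\le\eta$.

The right side of \eqref{eq:pass} is affine in $(s,\xi)$. By Lemma~\ref{lem:confine}, the scan therefore runs on a unimodal function. Proposition~\ref{prop:thread} and \eqref{eq:Lw} give
\[
L\le|X_i'|\le L+Aw\le2L,\qquad |X_i''|\le Aw\le L^2 .
\]
The curvature is at most $|X_i''|/|X_i'|^2\le1$. The length is at most $2L$, and the heading at both ends is $g_0$. Since $K\subset B(0,r)$ and $|c_m|\le r$ throughout, all passes lie in $B(0,2nr)$.

\step{2}{A cut keeps the maximizer}
Freezing preserves \eqref{eq:inv}. Consider a cut, and for this step translate the coordinates along $W$ so that $z_0=0$. Let $P_i$ be a point where pass $i$ attains its peak. The pass starts in $S$, so $P_i\in S$. Also $|\pr P_i-z_i|_E\le\eta$.

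Let $\gamma=G(P_j)$, and let $U$ be the convex hull of all the $P_i$. Then $U\subset S$, and $G\ge\gamma$ on $U$ by the choice of $j$. Every point of the sphere $|z|_E=1/2$ is within $2\eta$ of some $\pr P_i$. Comparing support functions, we get
\begin{equation}\label{eq:hull}
\pr U\supset\{z\in W:\ |z|_E\le\tfrac12-2\eta\}.
\end{equation}

Suppose that $z^\circ=\pr x^\circ$ is removed, that is, $\langle z^\circ,z_j\rangle_E>3/8$. Then $|z^\circ|_E>3/4$, so
\begin{equation}\label{eq:far}
|z^\circ-\pr P_j|_E\ge1/8 .
\end{equation}
Hence $P_j\ne x^\circ$ and $G(x^\circ)>\gamma$. Since $|z^\circ|_E\le n$,
\[
|z_j-\beta z^\circ|_E^2\le\tfrac14-\tfrac34\beta+\beta^2n^2
=\tfrac14-\tfrac58\beta\le\big(\tfrac12-\tfrac58\beta\big)^2 .
\]
The points $z_\pm=z_j\pm Lg_0/2$ therefore satisfy
\[
|z_\pm-\beta z^\circ|_E\le\tfrac12-\tfrac58\beta+\eta\le(1-\beta)\big(\tfrac12-2\eta\big).
\]
By \eqref{eq:hull}, there are $p_\pm\in U$ for which
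\begin{equation}\label{eq:q}
q_\pm=(1-\beta)p_\pm+\beta x^\circ
\end{equation}
satisfies $\pr q_\pm=z_\pm$. Both $q_\pm$ lie in $S$, and $G(q_\pm)>\gamma$ by \eqref{eq:uni}. The same is then true on the segment between them. In the coordinates $(s,\xi)$ of pass $j$, this segment is a line with values in $[-1,1]^k$ that is $0$-above the peak. This contradicts Proposition~\ref{prop:thread}, so \eqref{eq:inv} is preserved.

\step{3}{Accuracy and number of passes}
In the norm $|\cdot|_E$, the cut \eqref{eq:cut} removes an open ball of radius $1/8$ from $E$, while $K$ lies in a ball of radius $n$. So the volume of $K$ in $W$ is multiplied by at most $1-(8n)^{-n}$. Before each cut, $K$ contains a Euclidean ball of $W$ of radius $w/(2n)$ and lies in one of radius $r$. For each value of $\dim W$, there are thus at most $1+n(8n)^n\ln(2nr/w)$ cuts. The routine stops after at most
\begin{equation}\label{eq:count}
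C\ln\frac{r}{\min\{\varepsilon,\varepsilon^2\}}
\end{equation}
passes. Its first action is a cut, so it makes at least one pass. By \eqref{eq:inv}, the returned point is within $\varepsilon/2+\sqrt n\,w/2\le\varepsilon$ of $x^\circ$.

\step{4}{The outward phase}
The function $F^{B(0,r)}$ has a unique maximizer $x^\circ$. If $R\le r$, it is $x^*$. If $R>r$, then by \eqref{eq:uni} every interior point of the ball is improved by a small move toward $x^*$. The maximizers then form a nonempty convex subset of the boundary sphere, which must be a single point.

If the returned point has norm at most $3r/4$, then $|x^\circ|\le7r/8$, and so $x^\circ=x^*$. Hence $|a_0-x^*|\le r_0$. The test succeeds whenever $r\ge2R$, so the last radius is at most $\max\{8,4R\}$. By \eqref{eq:count}, each call \eqref{eq:out} has at most $C$ passes. By Step~1 and Lemma~\ref{lem:transfer}, it lasts at most $Cr$. The whole phase thus lasts at most $C(R+1)$.

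\step{5}{The inward phase}
By induction, $|a_j-x^*|\le r_j$. The passes of the call with radius $r_j$ lie within $3nr_j$ of $x^*$. While $r_j\ge1$, the radius is halved, the call has at most $C$ passes, and it lasts at most $Cr_j$. Since $r_0\ge1$ is a power of two, a call with radius $1/2$ begins at a time $T_0\le C(R+1)$.

From then on the radii are $2^{-2^i}$, $i=0,1,\dots$. Each transfer, together with the pass that follows it, lasts between $2\pi$ and a constant $C_1$. So the trajectory is defined for all time, and \eqref{eq:maina} holds. By \eqref{eq:count}, the call with radius $r=2^{-2^i}$ has at most $C\ln(r^{-3})\le C2^i$ passes. It therefore ends by time $T_0+C_22^i$. At any time $t$ during this call,
\[
|\hat x(t)-x^*|\le 2^{-2^i}\le2^{-(t-T_0)/C_2}.
\]
Within time $C_1$ of $t$ the vehicle is on a pass of the same call, and hence within $3n\,2^{-2^i}$ of $x^*$. This proves \eqref{eq:mainb} and \eqref{eq:mainc} with $c=(\ln2)/C_2$ and any $T\ge T_0+C_2\log_2(3n)$.

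Every decision depends only on comparisons of peaks, and these are unaffected by $\phi$. For $n=2$ we have $k\le1$, so each transfer and the following pass are flown in open loop.
\end{proof}

\begin{remark}\em
An ordinary cutting-plane method reduces the volume of $K$. On an ill-conditioned map it can spend arbitrarily many cuts making $K$ thinner without making it shorter. Here a direction is frozen once its width is of order $\min\{\varepsilon,\varepsilon^2\}$. Below that width, Proposition~\ref{prop:thread} does all further refinement inside a single pass. This is why no condition number appears in \eqref{eq:count}.
\end{remark}

\section{Optimality of the Convergence Time}
\label{sec:lower}

Fix $H>0$ and $\delta\in(0,1)$. Let $\Q_\delta$ be the class of $C^\infty$ maps with
\[
\|\nabla^2F(x)+HI\|\le\delta H\qquad\text{for all }x\in\R^n .
\]
These maps satisfy Assumption~\ref{ass:field}. In the next theorem the law may depend on $H$, $\delta$ and $\bar R$.

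\begin{theorem}[Speed limit]\label{thm:lower}
For $n\ge2$ there is $\theta=\theta(n,\delta)\in(0,1)$ with the following property. For every steering law, every $\bar R\ge\rho$ and every $t\ge\bar R/V$, there is $F\in\Q_\delta$ with $R\le\bar R$ for which both $|\hat x(t)-x^*|$ and $\min_{s\le t}|x(s)-x^*|$ are at least
\[
\rho\,\theta^{\,5+\Omega(t-\bar R/V)/\pi}.
\]
\end{theorem}

\begin{proof}
After rescaling the readings we may take $H=1$.

\step{1}{Nested perturbations}
Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ on $B(0,1/2)$. Choose $\theta\in(0,1/10]$ so that the Hessian of $z\mapsto4\theta\chi(z)g^\top z$ has norm at most $\delta$ for every unit vector $g$. Put $r_j=\theta^{j+2}$, choose $a_0$ with $|a_0|=\bar R-r_0$, and let $F_0(x)=-|x-a_0|^2/2$.

Suppose that $F_j\in\Q_\delta$ equals $-|x-a_j|^2/2$ plus a constant on $B_j=B(a_j,r_j)$. For a vector $b$ with $|b|=4\theta r_j$, define $a_{j+1}=a_j+b$ and
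\begin{equation}\label{eq:pert}
F_{j+1}(x)=F_j(x)+\chi\Big(\frac{x-a_j}{r_j}\Big)\,b^\top(x-a_j).
\end{equation}
Then $F_{j+1}\in\Q_\delta$. On $B_{j+1}\subset B(a_j,r_j/2)$ it equals $-|x-a_{j+1}|^2/2$ plus a constant. Its source is $a_{j+1}\in B_0\subset B(0,\bar R)$.

\step{2}{Each new ball costs time $\pi$}
Let $t_j$ be the first time at which the path for $F_j$ meets $B_j$. Then $t_0>\bar R-1$. By causality, the paths for $F_j$ and $F_{j+1}$ agree up to $t_j$, whatever $b$ is. If $t_j=\infty$, choose any $b$; then $t_{j+1}=\infty$.

Otherwise, let $\Gamma$ be the tangent line of the path at $t_j$. Choose $b$ normal to $\Gamma$, pointing from $\Gamma$ toward $a_j$ (any normal direction if $a_j\in\Gamma$). Then $\dist(B_{j+1},\Gamma)\ge3\theta r_j$. For $0\le s\le\pi$, project the displacement on the heading at time $t_j+s/2$. This gives
\[
|x(t_j+s)-x(t_j)|\ge2\sin(s/2)\ge2s/\pi .
\]
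If $x(t_j+s)\in B_j$, it follows that $s\le\pi r_j$. The distance of this point from $\Gamma$ is then at most $s^2/2<5r_j^2<3\theta r_j$, so it is not in $B_{j+1}$. Hence $t_{j+1}\ge t_j+\pi$.

\step{3}{Two indistinguishable maps}
Let $J=\lceil(t-\bar R+1)/\pi\rceil\le(t-\bar R)/\pi+2$. Then $t_J>t$. Apply \eqref{eq:pert} to $F_J$ with two opposite vectors $\pm b$. Both maps give the same estimate $\hat x(t)$, and the same path on $[0,t]$, which avoids $B_J$. Each source is at least $(1-4\theta)r_J\ge\theta r_J$ from this path. The sources are $8\theta r_J$ apart, so one of them is at least $\theta r_J$ from $\hat x(t)$. Finally, $\theta r_J=\theta^{J+3}\ge\theta^{5+(t-\bar R)/\pi}$.
\end{proof}

\begin{corollary}\label{cor}
Consider any class of maps that contains $\Q_\delta$ and whose members satisfy Assumption~\ref{ass:field}. Let $\bar R\ge\rho$ and $0<\varepsilon\le\rho/2$. Let $T^*$ be the infimum, over steering laws, of the worst-case time to come within $\varepsilon$ of the source, for maps of the class with $R\le\bar R$. Then $T^*$ is of order
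\[
\frac{\bar R}{V}+\frac1\Omega\ln\frac\rho\varepsilon ,
\]
with constants that depend only on $n$ and $\delta$.
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:mainc}. A map \eqref{eq:quad} with $R=\bar R$ gives $T^*\ge\bar R/2\ge1/2$. Theorem~\ref{thm:lower} gives $T^*+5\pi\ge\pi\ln(1/\varepsilon)/\ln(1/\theta)$. Together these imply the lower bound.
\end{proof}

Thus any exponential rate can be assigned by raising $\Omega$, and no rate above a fixed multiple of $\Omega$ can be guaranteed uniformly on $\Q_\delta$.

\section{Finite Switching and Delay}
\label{sec:finite}

In the plane all passes are open loop. A known sensing delay is then handled by flying full circles after each pass until its readings have arrived. For $n\ge3$, a scan $\T_{k,0}$ with $k\ge2$ makes infinitely many decisions. The next result removes this feature for the strongly concave maps usual in Newton-based ES.

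\begin{proposition}\label{prop:finite}
Let $\bar R$ and $\kappa\ge1$ be known. Suppose that $R\le\bar R$ and that $F\in C^2$ satisfies $hI\preceq-\nabla^2F\preceq\kappa hI$ on $\R^n$ for some unknown $h>0$.
\begin{enumerate}
\item For every $n\ge2$, there is a law with finitely many decisions in each bounded time interval that satisfies \eqref{eq:main} with $\bar R$ in place of $R$.
\item Let $n=3$, and let the readings arrive with a known delay $\tau\ge0$. There is a law with open-loop passes only that satisfies the same estimates, with $V$ and $\Omega$ in them replaced by $V/\Lambda$ and $\Omega/\Lambda$, where
\[
\Lambda=(1+\Omega\tau)\ln\ln(16\kappa).
\]
\end{enumerate}
In both cases $C$ and $c$ depend on $n$ only.
\end{proposition}

In part 1), a conservative value of $\kappa$ increases the number of comparisons but leaves the time bound unchanged.

\section{Conclusion}

With exact kinematics and readings, steering alone gives source seeking at a speed that is independent of the map, for all unimodal maps with a unique maximizer and in every dimension. Up to constants, the cost is the travel time to the source plus one turn for each digit of accuracy. No deterministic law does better in the worst case, even when the Hessian is almost known. We have not optimized the constants. The best rate, the effect of noise for $n\ge3$, the effect of errors in the kinematics, and the existence of a smooth dither-based law with the same guarantees are not settled here.

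\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:planar}]
Consider a round on a square of side $D'$. It has four chords. Three of its transfers join points of this square, and the first joins points of a square of side at most $3D'/2$. By Lemma~\ref{lem:transfer}, the round lasts at most $(4+\tfrac92\sqrt2)D'+48$. The sides sum to at most $3D$, which gives the time bound.

Suppose that $x^*$ is discarded, and consider the first round in which this happens. Then $x^*$ lies strictly beyond a selected chord. Let $P$ maximize $F$ on the other chord of the pair. The segment from $P$ to $x^*$ meets the selected chord at a point $q=(1-\mu)P+\mu x^*$ with $\mu\ge1/2$.

With exact readings, the selection rule gives $F(q)\le F(P)$, which contradicts \eqref{eq:uni}. With noisy readings it gives $F(q)\le F(P)+2\varepsilon_y$. Concavity gives $F(q)\ge F(P)+(F^*-F(P))/2$. Hence $F(P)\ge F^*-4\varepsilon_y$.
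\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:thread}]
For $k=0$ the only line is the path itself. For $k=1$, fix a smooth $\xi$ with compact support in $(0,1)$ and range $[-1,1]$. It meets every line with values in $[-1,1]$, by the intermediate value theorem.

Let $k\ge2$ and assume the result for $k-1$. In this proof $A=A_{k-1}$, and $C$ depends on $k$ only.

\step{1}{A position fix}
A \emph{fix} has as data a reference line $\lambda$, a scale $w\in(0,1]$, an integer $N\ge2$, and a window $[\sigma,\sigma+\Delta]\subset[1/4,3/4]$. Use the lateral coordinate $\zeta=(\xi-\lambda(s))/w$. The change from $(s,\xi)$ to $(s,\zeta)$ is affine, so $G$ remains unimodal.

Divide the window into $2k(4N+1)+1$ equal slots. Assign the even slots to the pairs $(i,\alpha)$, where $1\le i\le k$ and $\alpha\in[-2,2]$ is a multiple of $1/N$. In slot $(i,\alpha)$, hold $\zeta_i=\alpha$. Let the other $k-1$ coordinates be twice the output of $\T_{k-1,\nu/3}$, with the slot rescaled to $[0,1]$. In the odd slots, use cubic interpolation to make $\zeta$ continuously differentiable, with $\zeta=\zeta'=0$ at both ends of the window. Then
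\begin{equation}\label{eq:fixcost}
|\xi''|_\infty\le CwN^2/\Delta^2 .
\end{equation}
For each $i$, let $\hat\alpha_i$ be a value of $\alpha$ for which slot $(i,\alpha)$ has the largest peak. The fix returns $\hat\xi=\lambda(\sigma)+w\hat\alpha$.

\step{2}{Accuracy of a fix}
Let $\ell$ be a line that is $\nu$-above the peak of the window. Suppose that $b=(\ell-\lambda)/w$ satisfies
\begin{equation}\label{eq:fixhyp}
|b(s)|_\infty\le1,\qquad |b(s)-b(\sigma)|_\infty\le1/N
\end{equation}
on the window. We claim that
\begin{equation}\label{eq:fix}
|\hat\xi-\ell(\sigma)|_\infty\le18Aw/N .
\end{equation}

Suppose instead that $\hat\alpha_i-b_i(\sigma)>18A/N$ for some $i$. The opposite sign is treated symmetrically. Let $P=(s_P,\zeta_P)$ be a peak point of slot $(i,\hat\alpha_i)$, and let $v=\zeta_P-b(s_P)$. Since $|\zeta_P|_\infty\le2A$, we have
\[
|v|_\infty\le3A,\qquad v_i\ge9A/N .
\]
Choose a grid value $\alpha\in[b_i(\sigma)+1/N,\ b_i(\sigma)+2/N]$. For $s$ in slot $(i,\alpha)$, define
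\[
\mu(s)=\frac{\alpha-b_i(s)}{v_i},\qquad Y(s)=\big(s,\ b(s)+\mu(s)v\big).
\]
Both are affine in $s$, and $0\le\mu(s)\le1/(3A)$ by \eqref{eq:fixhyp}. The $i$th lateral coordinate of $Y(s)$ is $\alpha$, and the others lie in $[-2,2]$. In the coordinates of the scan flown in that slot, $Y$ is therefore a line with values in $[-1,1]^{k-1}$.

Since $b$ is affine, with $\mu=\mu(s)$ we have
\[
Y(s)=\mu P+(1-\mu)\big(\tilde s,b(\tilde s)\big),\quad
\tilde s=s+\frac{\mu(s-s_P)}{1-\mu}.
\]
As $\mu\le1/3$ and $s,s_P\in[1/4,3/4]$, we get $\tilde s\in[0,1]$. So $(\tilde s,b(\tilde s))$ is a point of $\ell$. We have $G>G(P)$ there, and at its lateral translates by at most $\nu/w$. By \eqref{eq:uni}, $G>G(P)$ at $Y(s)$, and at its lateral translates by at most $(1-\mu)\nu/w$. This last number is at least $2\nu/3$.

The scan in slot $(i,\alpha)$ uses the coordinates $\zeta/2$. For that scan, $Y$ is thus $(\nu/3)$-above $G(P)$. By the choice of $\hat\alpha_i$, the level $G(P)$ is at least the peak of the slot. This contradicts the induction hypothesis and proves \eqref{eq:fix}.

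\step{3}{The scan}
Put $N=504A$ and, for $j\ge0$,
\[
h_j=2^{-j-2},\qquad w_j=4^{-j},\qquad s_j=\tfrac34-2h_j .
\]
Thus $s_0=1/4$, $s_{j+1}=s_j+h_j$ and $w_j/h_j^2=16$. Let $\lambda_0=0$, and let $\xi=0$ on $[0,1/4]$.

Stage $j$ occupies $[s_j,s_{j+1}]$. In its first three quarters the curve follows $\lambda_j$, except for two fixes with data $\lambda_j,w_j,N$. Their windows have length $h_j/N$ and start at $s_j$ and $s_j+h_j/2$. Let $\lambda_{j+1}$ be the line that takes the two returned values at these two nodes. In the last quarter of the stage, a cubic leads from $\lambda_j$ to $\lambda_{j+1}$, matching values and slopes.

An affine function bounded by $M$ at the two nodes is bounded by $7M$ on $[s_j,3/4]$, and its slope is at most $4M/h_j$. Whatever the readings are, this applies to $\lambda_{j+1}-\lambda_j$ with $M=2w_j$. The second derivative of the cubic is therefore at most $Cw_j/h_j^2$. By \eqref{eq:fixcost}, that of the fixes is at most $CN^4w_j/h_j^2$. Both bounds are independent of $j$, $G$ and $\nu$.

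If $\nu>0$, stop at the first $s_j$ with $w_j\le\nu$. If $\nu=0$, run all stages. The bound on $\xi''$ then shows that $\xi$ and $\xi'$ have limits at $s=3/4$. In either case, return to $\xi(1)=\xi'(1)=0$ by a cubic on the remaining interval, whose length is at least $1/4$. Each piece is determined by earlier readings or by a causal scan, so the curve is uniquely and causally defined. Properties 1) and 3) follow.

\step{4}{No line stays above the scan}
Suppose that a line $\ell$ with values in $[-1,1]^k$ is $\nu$-above the peak. We show by induction that
\begin{equation}\label{eq:track}
|\ell-\lambda_j|_\infty\le w_j\quad\text{on }[s_j,3/4].
\end{equation}
This holds for $j=0$. If it holds for $j$, the slope of $\ell-\lambda_j$ is at most $w_j/h_j$, because the interval has length $2h_j$. So \eqref{eq:fixhyp} holds in both windows of stage $j$. By \eqref{eq:fix}, the errors at the two nodes are at most $w_j/28$. Hence $|\ell-\lambda_{j+1}|_\infty\le7w_j/28=w_{j+1}$ on $[s_j,3/4]$.

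Since $\xi(s_j)=\lambda_j(s_j)$, \eqref{eq:track} gives $|\xi(s_j)-\ell(s_j)|_\infty\le w_j$. If $\nu>0$, the scan comes within $\nu$ of $\ell$ at the stopping point. If $\nu=0$, passing to the limit gives $\xi(3/4)=\ell(3/4)$. In both cases one reading exceeds the peak, which is impossible. This proves 2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Omit the outward phase. Start \eqref{eq:in} from $a_0=0$, with $r_0$ the least power of two that is at least $\max\{\bar R,1\}$. Put
\[
\nu=\frac{\beta}{16n^2\sqrt\kappa}.
\]

1) Use $\T_{k,\nu}$ in \eqref{eq:pass}. In the proof of Theorem~\ref{thm:main}, only Step~2 needs a change. By \eqref{eq:axes} and \eqref{eq:far}, $|P_j-x^*|\ge w/(16n)$. The Hessian bounds then give $F(x)>F(P_j)$ whenever $|x-x^*|<w/(16n\sqrt\kappa)$. This applies to all points
\[
x^*+w\sum_mv_mg_m,\qquad |v|_\infty\le\nu/\beta ,
\]
and these points lie in $S$ by \eqref{eq:inv}. Substituting them for $x^\circ$ in \eqref{eq:q} shows that the segment from $q_-$ to $q_+$ is $\nu$-above the peak of pass $j$. This is the required contradiction.

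2) Only $k=2$ needs attention. Fixes are then open loop, since $\T_{1,\nu/3}$ is. Replace $\T_{2,\nu}$ by open-loop scans $0,1,\dots,J$ through the same corridor, joined by transfers, and use the largest of their peaks. Put $\lambda_0=0$, $w_0=1$, and
\[
N_j=\lceil180A_1w_j^{-1/4}\rceil,\qquad w_{j+1}=\tfrac12w_j^{5/4}.
\]
On $[1/4,3/4]$, scan $j$ follows $\lambda_j$, except for two fixes with data $\lambda_j,w_j,N_j$. Their windows have length $1/(2N_j)$ and start at $1/4$ and $1/2$. The two outer quarters of $[0,1]$ are cubics. The line $\lambda_{j+1}$ interpolates the two returned values.

An affine function bounded by $M$ at $1/4$ and $1/2$ is bounded by $5M$ on $[0,1]$. So $|\lambda_j|_\infty\le10\sum_iw_i\le20$ on $[0,1]$, and the cubics have bounded second derivatives. By \eqref{eq:fixcost}, the fixes satisfy $|\xi''|_\infty\le Cw_jN_j^4\le C$. After enlarging $A$ in \eqref{eq:Lw} by an absolute factor, all these passes are admissible.

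Suppose that a line $\ell$ with values in $[-1,1]^2$ is $\nu$-above all the peaks. If $|\ell-\lambda_j|_\infty\le w_j$ on $[0,1]$, then \eqref{eq:fixhyp} holds, and \eqref{eq:fix} gives
\[
|\ell-\lambda_{j+1}|_\infty\le90A_1w_j/N_j\le w_{j+1}\quad\text{on }[0,1].
\]
Let $J$ be the least index with $w_J\le\nu$. Scan $J$ is within $\nu$ of $\ell$ at $s=1/4$, a contradiction. So the repeated scan has property 2) of Proposition~\ref{prop:thread}, and the argument of part 1) applies.

Since $w_j\le2^{-(5/4)^{j-1}}$ for $j\ge1$, we have $J+1\le C\ln\ln(16\kappa)$. After each pass, fly $\lceil\tau/(2\pi)\rceil$ full circles, so that its readings arrive before the next decision. The bounds on durations in Step~5 of the proof of Theorem~\ref{thm:main} are multiplied by at most $C\Lambda$, and the bound on the distance to the source grows by at most $2$.
\end{proof}

\end{document}
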